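\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\TV}{d_{\rm TV}}

\title[A cutoff for spectral measures of $\beta$-Jacobi ensembles]{A sharp cutoff in the central limit theorem for spectral measures of $\beta$-Jacobi ensembles with soft edges at low temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider $\beta$-Jacobi ensembles with $p_1,p_2\ge(1+\varepsilon)n$, where $n\to\infty$ and $\beta\to\infty$ at arbitrary rates. We prove that the total variation distance between the first $k\le 2n-1$ moments of the spectral measure and the class of Gaussian laws passes from $0$ to $1$ when an explicit function $I_n(k)$ crosses $\log\beta$. If $\log\beta=o(n)$, the critical degree is an explicit multiple of $n^{1/3}(\log\beta)^{2/3}$. Beyond the cutoff the moments are asymptotically singular to every log-concave law.
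\end{abstract}
\maketitle

{\bf AMS Classification Subjects 2020:} 60B20, 60F05, 42C05

\section{Introduction}

Let $p_1,p_2\ge n$ and $\beta>0$, and write $\beta'=\beta/2$ and $p=p_1+p_2$. The $\beta$-Jacobi ensemble $(\lambda_1,\dots,\lambda_n)$ has density on $[0,1]^n$ proportional to
\[
\prod_{i<j}|x_i-x_j|^\beta\prod_{i=1}^n x_i^{\beta'(p_1-n+1)-1}(1-x_i)^{\beta'(p_2-n+1)-1}.
\]
Its spectral measure $\mu_n$ is obtained by placing on these points an independent vector of $\operatorname{Dirichlet}(\beta',\dots,\beta')$ weights. We study the moment vectors
\[
\mathbf m_k=\big(\langle\mu_n,x\rangle,\dots,\langle\mu_n,x^k\rangle\big),\qquad 1\le k\le 2n-1 .
\]
The last of them determines $\mu_n$.

Central limit theorems for a fixed number of random moments go back to Chang, Kemperman and Studden \cite{CKS}. For spectral measures of $\beta$-ensembles they were obtained by Dette and Nagel \cite{DN} and Trinh \cite{Trinh}. Following Nagel's work on nonstandard scalings \cite{Nagel}, Ma, Mao and Wang \cite{MMW} let all the parameters vary, subject to
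\[
({\bf H}):\qquad n/p_1\to\gamma\in[0,1],\qquad p_1/p_2\to\sigma\in[0,\gamma^{-1}),\qquad \beta n\to\infty .
\]
By \cite[Theorem 9]{MMW}, each fixed polynomial statistic of the rescaled spectral measure has Gaussian fluctuations on the scale $(\beta n)^{-1/2}$. At the other extreme, for fixed $n$ and $\beta\to\infty$, the whole spectrum becomes Gaussian; see Dumitriu and Edelman \cite{DE} and, for Jacobi ensembles, Hermann and Voit \cite{HV}. Growing degrees have been considered for traces of Haar unitary matrices \cite{JL}, and in the perturbation theory of orthogonal polynomials \cite{DT}.

We ask how far the degree can grow in the theorem of \cite{MMW} when $\beta\to\infty$. Since the noise has size $(\beta n)^{-1/2}$, one might expect to gain a power of $\beta$. The gain is in fact logarithmic, and we find its exact constant. We know of no earlier result that locates this transition.

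Fix $\varepsilon>0$ and assume
\[
({\bf A}):\qquad (1+\varepsilon)n\le p_1\le p_2,\qquad \beta\ge2 .
\]
The order of $p_1,p_2$ is no restriction, since $x\mapsto1-x$ exchanges them. For $0\le h\le n$, the Wachter law with parameters $(n-h,p_1-h,p_2-h)$ has endpoints
\[
\lambda_\pm(h)=\left(\frac{\sqrt{(p_1-h)(p-n-h)}\pm\sqrt{(n-h)(p_2-h)}}{p-2h}\right)^2 .
\]
Put $D_h(x)=(x-\lambda_+(h))(x-\lambda_-(h))$ and
\begin{equation}\label{defI}
I_n(k)=2(p-k)\int_{\lambda_+(k/2)}^{\lambda_+(0)}\frac{\sqrt{D_{k/2}(x)}}{x(1-x)}\,dx,\qquad 0\le k\le2n .
\end{equation}
Under {\bf A}, this function is increasing and of order $k^{3/2}n^{-1/2}$. Our main results are the following two theorems.

\begin{thm}\label{upper}
There is $C=C(\varepsilon)$ with the following property. Under {\bf A}, for $n\ge C$ and $1\le k\le2n-1$, there is a Gaussian law $Q$ on $\R^k$ such that
\[
\TV(\mathbf m_k,Q)^2\le\frac1\beta\exp\big\{I_n(k)+C(1+kn^{-1/3})\big\}.
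\]
In particular, for a suitable $C_0=C_0(\varepsilon)$, the distance tends to $0$ if $n,\beta\to\infty$ and $I_n(k)\le\log\beta-C_0(\log\beta)^{2/3}$.
\end{thm}

A law $Q$ is log-concave if $Q(sA+(1-s)B)\ge Q(A)^sQ(B)^{1-s}$ for all closed sets $A,B$ and $0<s<1$. This class contains all Gaussian laws, including the degenerate ones, and is stable under affine maps \cite{Borell}.

\begin{thm}\label{lower}
There is $C_0=C_0(\varepsilon)$ with the following property. Assume {\bf A}, let $n,\beta\to\infty$, and let $k\le2n-1$ satisfy $I_n(k)\ge\log\beta+C_0(\log\beta)^{2/3}$. Then
\[
\inf_{Q\ \text{\rm log-concave}}\TV(\mathbf m_k,Q)\longrightarrow1 .
\]
\end{thm}

\begin{cor}\label{explicit}
Assume {\bf A} and $n,\beta\to\infty$. Let $\mathcal D(k)$ be the total variation distance from $\mathbf m_k$ to the class of Gaussian laws, and write $\lambda_+=\lambda_+(0)$.
\begin{enumerate}
\item Suppose $\log\beta=o(n)$, and set
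\[
k_*=\left(\frac{9\,n\log^2\beta}{8\,\omega_n}\right)^{1/3},\qquad \omega_n=\frac{p^3\lambda_+(1-\lambda_+)}{p_1p_2(p-n)} .
\]
Then $\mathcal D(k)\to0$ if $\limsup k/k_*<1$, and $\mathcal D(k)\to1$ if $\liminf k/k_*>1$.
\item For a suitable $C=C(\varepsilon)$, we have $\mathcal D(2n-1)\to0$ if $\log\beta\ge I_n(2n)+Cn^{2/3}$, and $\mathcal D(2n-1)\to1$ if $\log\beta\le I_n(2n)-Cn^{2/3}$. Here, with $\lambda_*=(p_1-n)/(p-2n)$,
\[
I_n(2n)=2(p_1-n)\log\frac{\lambda_*}{\lambda_+}+2(p_2-n)\log\frac{1-\lambda_*}{1-\lambda_+}.
\]
\end{enumerate}
In the semicircle regime $n/p_1\to0$, we have $\omega_n\to1$ and $I_n(2n)\sim4n$.
\end{cor}

\begin{rmk}
Rescaling the eigenvalues acts on $\mathbf m_k$ by an affine bijection, so the results apply to the measure used in \cite{MMW}. They cover {\bf H} whenever $\gamma<1$ and $\beta\to\infty$, with a Wachter, Marchenko--Pastur or semicircle limit. Below the cutoff, Theorem \ref{upper} gives a central limit theorem uniformly over all nonconstant polynomials of degree at most $k$, with centering and variance given by linearization. Theorem \ref{lower} concerns the joint law of the moments. We do not treat bounded $\beta$, hard edges, or the profile inside the critical window.
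\end{rmk}

\begin{rmk}[\bf The origin of the cutoff]
The $2n-1$ independent variables of the tridiagonal model are jointly Gaussian in total variation as soon as $\beta/\log n\to\infty$; see \eqref{Xi}. The obstruction is the curvature of the map from these variables to the moments. Up to lower order factors, the top eigenvector at zero temperature has decayed by $e^{-I_n(k)/4}$ at depth $k/2$. This amplifies the square of the fluctuation of the top eigenvalue by $e^{I_n(k)/2}$. When the amplification exceeds $\sqrt\beta$, the moments concentrate near a paraboloid. Up to normalization, the integral in \eqref{defI} is the outlier term in the Jacobi sum rule of Gamboa, Nagel and Rouault \cite{GNR}.
\end{rmk}

Several of our tools come from elsewhere. The conditioning of the map from moments to recurrence coefficients is a classical subject, and the polynomials \eqref{deff} appear there; see Fischer \cite{Fischer} and Gautschi \cite{Gautschi}. Exponential rates for slowly varying recurrences were found by Kuijlaars and Van Assche \cite{KVA}, and related rates govern the convergence of the Lanczos method \cite{Kuijlaars}. We prove the versions we need, because their errors must depend on $kn^{-1/3}$ alone if $\beta$ is to diverge arbitrarily slowly. We also use the Birman--Schwinger factorization and the usual stopped form of Girsanov's entropy estimate.

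Section 2 proves Theorem \ref{upper}. Section 3 constructs the paraboloid and proves Theorem \ref{lower} and Corollary \ref{explicit}.

\section{Proof of Theorem \ref{upper}}

Throughout, {\bf A} holds and $n$ is large in terms of $\varepsilon$. The constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\varepsilon$. Given an integer $3\le m\le n$, we write
\[
\kappa=n^{-1/3},\qquad t=2+m\kappa,\qquad N=\beta n,\qquad S=I_n(2m)/4 .
\]
Since $t\ge2$, factors $t^C$ and $e^{Ct}$ absorb constants. If $m>n/2$ they also absorb powers of $n$.

\subsection{Spectral measure and the frozen matrix}

Let $q_1,\dots,q_{2n-1}$ be independent, with
\begin{align*}
q_{2j-1}&\sim\operatorname{Beta}\big(\beta'(p_1-j+1),\beta'(p_2-j+1)\big),\\
q_{2j}&\sim\operatorname{Beta}\big(\beta'(n-j),\beta'(p-n-j+1)\big).
\end{align*}
Set $q_0=\eta_0=0$ and $\eta_l=q_l(1-q_{l-1})$. Let $\mathcal J_n$ be the $n\times n$ Jacobi matrix with diagonal entries $\eta_{2j-2}+\eta_{2j-1}$ and off-diagonal entries $\sqrt{\eta_{2j-1}\eta_{2j}}$. By Killip and Nenciu \cite{KN}, we may realize $\mu_n$ so that $\langle\mu_n,f\rangle=f(\mathcal J_n)(1,1)$. Expanding over paths gives the basic identity for canonical moments \cite{DS}:
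\begin{equation}\label{triang}
\mathcal J_n^l(1,1)=q_l\prod_{i<l}q_i(1-q_i)+\text{a polynomial in }q_1,\dots,q_{l-1}.
\end{equation}

Write $\lambda_\pm(0)=\lambda_0\pm2\ell$, so that $\ell^2=p_1p_2n(p-n)/p^4\asymp np_1/p^2$. From now on $\mu_n$ denotes the spectral measure of $(\mathcal J_n-\lambda_0)/\ell$, and $a_j,b_j$ denote the diagonal and off-diagonal entries of this matrix. Define functions $a,b$ by $\lambda_\pm(h)=\lambda_0+\ell(a(h)\pm2b(h))$, and for $h<n$ put
\[
\chi(h)=\operatorname{arccosh}\frac{2-a(h)}{2b(h)},\qquad \rho(h)=b(h)e^{\chi(h)} .
\]
Thus $a(0)=0$, $b(0)=1$, and $\rho$ is the larger root of $X^2-(2-a)X+b^2$.

\begin{lem}\label{profile}
The functions $a,b$ are nonincreasing, $a$ and $b^2$ are $C/n$-Lipschitz, and
\[
b(h)^2\asymp1-h/n,\qquad 1-b(h)\asymp h/n,\qquad |a|+2b\le2 .
\]
The functions $\chi$ and $\rho$ are increasing, and $1\le\rho\le C$. Moreover,
\[
I_n(k)=4\int_0^{k/2}\chi(h)\,dh\asymp(k\kappa)^{3/2},\qquad I_n(k+1)-I_n(k)\le C(1+k\kappa).
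\]
\end{lem}

\begin{proof}
Direct calculation gives
\begin{gather}
a'(h)=-\frac{2(p_2-p_1)(p-2n)}{\ell(p-2h)^3},\qquad
b(h)^2=\frac{(1-\frac hn)(1-\frac h{p_1})(1-\frac h{p_2})(1-\frac h{p-n})}{(1-\frac{2h}p)^4},\label{ab}\\
D_h(x)=\frac{(1-x)(p_1-n)^2+x(p_2-n)^2}{(p-2h)^2}-x(1-x).\label{Dh}
\end{gather}
Under {\bf A} we have $p-2h\asymp p$ and $p_i-h\asymp p_i$. Also $\frac1{p_1-h}+\frac1{p_2-h}\ge\frac4{p-2h}$, and hence
\[
\frac{C}{n-h}\ge-(\log b^2)'\ge\frac{(p-2n)^2}{(n-h)(p-n-h)(p-2h)}\ge\frac c{n-h}.
\]
So $b^2\asymp1-h/n$, $-(b^2)'\asymp1/n$ and $0\le-a'\le C/n$. By \eqref{Dh}, the intervals $[\lambda_-(h),\lambda_+(h)]\subset[0,1]$ shrink as $h$ grows, which gives $|a|+2b\le2$. The claims on $\chi$ and $\rho$ follow.

Again by \eqref{Dh}, $\partial_h[(p-2h)\sqrt{D_h(x)}]=2x(1-x)/\sqrt{D_h(x)}$. Therefore
\[
\frac{d}{dh}I_n(2h)=4\int_{\lambda_+(h)}^{\lambda_+(0)}\frac{dx}{\sqrt{D_h(x)}}=4\chi(h).
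\]
Finally, $\cosh\chi-1\asymp h/(nb)$. Thus $\chi\asymp\sqrt{h/n}$ on $[0,n/2]$, and $\chi\le C+\log\frac n{n-h}$ on $[0,n)$. This gives the last two estimates.
\end{proof}

We freeze the matrix by replacing each $q_l$ with its mean,
\[
\bar q_{2j-1}=\frac{p_1-j+1}{p-2j+2},\qquad \bar q_{2j}=\frac{n-j}{p-2j+1}.
\]
Bars denote frozen quantities. For $j\ge2$, substitution gives
\begin{equation}\label{frozen}
\bar a_j=a(j)+O(1/n),\qquad \bar b_j=b(j)\big(1+O(1/n)\big).
\end{equation}
For the first row, put $\tau_1^2=\frac{p_1n}{p_2(p-n)}$ and $\tau_2^2=\frac{p_2n}{p_1(p-n)}$, with $0<\tau_1\le\tau_2\le(1+\varepsilon)^{-1/2}$. Then $\bar a_1=\tau_1-\tau_2$ and $\bar b_1^2=1+\tau_1\tau_2+O(1/n)$.

Let $J_0$ be the semi-infinite Jacobi matrix with first entries $\tau_1-\tau_2$ and $\sqrt{1+\tau_1\tau_2}$, and with all later diagonal and off-diagonal entries equal to $0$ and $1$. For $|\zeta|<1$, the Schur complement formula gives
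\[
(\zeta+\zeta^{-1}-J_0)^{-1}(1,1)=\frac{\zeta}{(1-\tau_1\zeta)(1+\tau_2\zeta)} .
\]
So its spectral measure $\nu$, a rescaled Wachter law, lives on $[-2,2]$, and $d\nu\le C\sin^2\phi'\,d\phi'$ in the variable $x=2\cos\phi'$. The orthonormal polynomials of $\nu$ satisfy the free recurrence after two bounded initial values, so they are bounded by $C/\sin\phi'$. Hence the spectral measure of $J_0$ at any basis vector $e_i$ is at most $C\,d\phi'$.

Keep the upper left $m\times m$ block of the frozen matrix, and redefine $\bar a_j=\bar a_m$ for $j>m$ and $\bar b_j=\bar b_{m-1}$ for $j\ge m$. Call the resulting semi-infinite matrix $\bar J$, and let $P_j$ be its orthonormal polynomials, so that $P_j(\bar J)e_1=e_{j+1}$. We have
\begin{equation}\label{barJ}
\bar b_j\ge c/t,\qquad \|\bar J-J_0\|\le Cm/n\le Ct\kappa^2,\qquad \|\bar J\|\le2+C/n .
\end{equation}
The first two bounds follow from \eqref{frozen} and Lemma \ref{profile}. For the third, use
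\[
|x^T\bar Jx|\le(|\bar a_1|+\bar b_1^2)x_1^2+(|\bar a_2|+1+\bar b_2)x_2^2+\sum_{j\ge3}(|\bar a_j|+\bar b_{j-1}+\bar b_j)x_j^2 .
\]
The first coefficient is $2-(1-\tau_2)(1+\tau_1)+O(1/n)$. The others are at most $2+C/n$, by averaging $|a|+2b\le2$ at two consecutive integers.

For $l\le2m-1$ define
\[
\xi_l=\frac{q_l-\bar q_l}{\sqrt{\operatorname{Var}q_l}},\qquad A_l=\prod_{i<l}\frac{q_i(1-q_i)}{\bar q_i(1-\bar q_i)},
\]
and let $w_{2j-1}=a_j-\bar a_j$, $w_{2j}=b_j-\bar b_j$. Put $V=\sum_{l\le 2m-1} w_lE_l$, where $E_{2j-1}=e_je_j^T$ and $E_{2j}=e_je_{j+1}^T+e_{j+1}e_j^T$. Then
\[
\langle\mu_n,f\rangle=f(\bar J+V)(1,1)\qquad\text{if }\deg f\le2m-1 .
\]
Let $L$ be the Jacobian of $\xi\mapsto w$ at $0$, a lower triangular matrix. We write $\|\cdot\|_r$ for the $L^r$ norm of a random variable, and $\operatorname{KL}(X)$ for the relative entropy of $X$ with respect to the standard Gaussian law.

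\begin{lem}\label{noise}
The following estimates hold.
\begin{enumerate}
\item $\|w_l-(L\xi)_l\|_2\le t^C/N$, and for deterministic vectors $x_l$ in a Hilbert space,
\[
\Big\|\,\big|\textstyle\sum_lw_lx_l\big|\,\Big\|_4^2\le t^CN^{-1}\sum_l|x_l|^2 .
\]
\item $\|L^{-1}\|\le t^C\sqrt N$.
\item Each of $\operatorname{KL}(\xi)$, $\E(A_l-1)^2$ and $\E\big(\prod_{j<m}b_j^2/\bar b_j^2-1\big)^2$ is at most $t^Cm/N$.
\end{enumerate}
\end{lem}

\begin{proof}
We have
\[
\bar q_{2j-1}\asymp\frac{p_1}p,\quad \bar q_{2j}\asymp\frac{n-j}p,\quad \operatorname{Var}q_{2j-1}\asymp\frac{\ell^2}N,\quad \operatorname{Var}q_{2j}\asymp\frac{n-j}{\beta p^2},
\]
as well as $\bar q_l\le1/2$ and $cn/p\le\ell\le Cp_1/p$. All Beta parameters are at least $1$. So the $\xi_l$ are log-concave, and their moments of each fixed order are bounded.

(1) The variables $(q_{2j-1}-\bar q_{2j-1})/\ell$ and $q_{2j}/\bar q_{2j}-1$ have $L^{16}$ norm at most $\min(C,t^CN^{-1/2})$. Both $a_j-\bar a_j$ and $b_j^2/\bar b_j^2-1$ are polynomials in three of them, of degree at most four, with bounded coefficients and no constant term. For $y\ge-1$ we have $|\sqrt{1+y}-1|\le|y|$ and $|\sqrt{1+y}-1-y/2|\le y^2$. This proves the first bound, together with $\|w_l\|_4\le t^CN^{-1/2}$ and $|\E w_l|\le t^C/N$.

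The $w_l$ with $l$ in one residue class modulo $3$ are independent. For independent centered $X_l$, expansion gives $\E|\sum X_lx_l|^4\le3\max_l\E X_l^4\,(\sum|x_l|^2)^2$. The means are handled by Cauchy--Schwarz and $m\le N$.

(2) At the frozen point,
\begin{gather*}
d\eta_{2j-1}=\ell\,dw_{2j-1}-d\eta_{2j-2},\qquad
d\eta_{2j}=\frac{2\ell^2\bar b_j\,dw_{2j}-\bar\eta_{2j}\,d\eta_{2j-1}}{\bar\eta_{2j-1}},\\
dq_l=\frac{d\eta_l+\bar q_l\,dq_{l-1}}{1-\bar q_{l-1}} .
\end{gather*}
Measure $d\eta_l$ and $dq_l$ in units of $\ell$ for odd $l$, and of $n/p$ for even $l$. Then all coefficients in these two recursions are bounded. In both, the multiplier from index $2j-2$ to index $2j$ is at most
\[
\frac{\bar q_{2j}(1-\bar q_{2j-1})}{\bar q_{2j-1}(1-\bar q_{2j-2})}\le\frac n{p_1}\Big(1+\frac Cn\Big)\le1-c .
\]
So both solution operators are bounded in the Euclidean norm. In the same units, the standard deviation of $q_l$ is at least $t^{-C}N^{-1/2}$.

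(3) Let $\alpha_l$ be the smaller parameter of $q_l$. The entropy of $\operatorname{Beta}(x,y)$ is
\[
\log B(x,y)-(x-1)\tfrac{\Gamma'}\Gamma(x)-(y-1)\tfrac{\Gamma'}\Gamma(y)+(x+y-2)\tfrac{\Gamma'}\Gamma(x+y).
\]
By Stirling's formula, the entropy of $q_l$ is $\frac12\log(2\pi e\operatorname{Var}q_l)+O(1/\alpha_l)$. Hence
\begin{equation}\label{Xi}
\operatorname{KL}(\xi)\le C\sum_l\frac1{\alpha_l}\le\sum_{j\le m}\frac C{\beta(n-j+1)}\le\min\Big(C\log t,\ \frac{t^Cm}N\Big).
\end{equation}
The $i$th factor of $A_l$ has mean in $[1-1/\alpha_i,1]$ and variance at most $2/\alpha_i$. The same is true of $q_i/\bar q_i$, and $\prod_{j<m}b_j^2/\bar b_j^2=A_{2m-2}\,q_{2m-2}/\bar q_{2m-2}$. Independence and \eqref{Xi} give the other two bounds.
\end{proof}

Next we choose coordinates on the moment space. With $P_{-1}=0$, let
\begin{equation}\label{deff}
f_{2j-1}=\bar b_jP_jP_{j-1}-\bar b_{j-1}P_{j-1}P_{j-2},\qquad f_{2j}=\tfrac12\bar b_j\big(P_j^2-P_{j-1}^2\big),
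\end{equation}
and put $Y_l=\langle\mu_n,f_l\rangle$ for $l\le2m-1$. Note that $\deg f_l=l$. As a function of $w$, the vector $Y$ vanishes at $0$, and its differential there is the identity. To see this, expand the monic multiple of $P_j$ in the monic orthogonal polynomials of $\bar J+V$. All lower coefficients vanish at $w=0$, and the one of degree $j-1$ is $\sum_{i\le j}w_{2i-1}$. So, to first order in $w$,
\[
\langle\mu_n,P_j^2\rangle=1+2\sum_{i\le j}\frac{w_{2i}}{\bar b_i},\qquad \langle\mu_n,\bar b_jP_jP_{j-1}\rangle=\sum_{i\le j}w_{2i-1},
\]
and we take differences.

\subsection{Gaussian approximation of the moments}

We estimate $Y-w$ by integrating over the ellipse
\[
z=\zeta+\zeta^{-1},\qquad \zeta=e^{-\kappa-i\phi},\qquad -\pi\le\phi\le\pi .
\]
Here $dz=i(\zeta^{-1}-\zeta)\,d\phi$. We put $\theta=|\zeta^{-1}-\zeta|\asymp\kappa+|\sin\phi|$, so that $\int\theta^{-s}d\phi\le C_s\kappa^{1-s}$ for $s>1$. Define
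\begin{gather*}
G=(z-\bar J)^{-1},\qquad G_V=(z-\bar J-V)^{-1},\qquad H=|z-\bar J|^{-1},\\
g=Ge_1,\qquad K=H^{1/2}VH^{1/2},\qquad T=|H^{1/2}Vg| .
\end{gather*}
We need two lemmas. The first controls the resolvent.

\begin{lem}\label{resolvent}
On the ellipse,
\begin{gather*}
\E\sup_z\|K\|^2\le\frac{t^C}\beta,\qquad \|T\|_4^2\le\frac{t^C}{N}\,\kappa^{-5/4}\theta^{-3/4},\qquad
\Big\|\int\theta^{1/2}H\,d\phi\Big\|\le Ct\kappa^{-1/2}.
\end{gather*}
On the event $\mathcal G=\{\sup_z\|K\|\le1/2\}$, the ellipse encloses the spectrum of $\bar J+V$, and
\begin{equation}\label{BS}
\|H^{-1/2}G_VH^{-1/2}\|\le2,\qquad \|H^{-1/2}(G_V-G)H^{-1/2}\|\le2\|K\| .
\end{equation}
\end{lem}

\begin{proof}
By symmetry take $\phi\in[0,\pi]$. Let $x=2\cos\phi'$ with $\phi'\in[0,\pi]$, and put $y=|\phi-\phi'|$. Then
\begin{equation}\label{dist}
|z-x|=e^\kappa|1-\zeta e^{i\phi'}|\,|1-\zeta e^{-i\phi'}|\ge c(\kappa+y)(\theta+\sin\phi'+y).
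\end{equation}
Let $H_0=|z-J_0|^{-1}$. The bounds on the spectral measures of $J_0$ give
\begin{align*}
H_0(i,i)&\le C\theta^{-3/4}\int_0^\infty(\kappa+y)^{-5/4}dy\le C\kappa^{-1/4}\theta^{-3/4},\\
|H_0e_1|^2&\le C\int_0^\infty(\kappa+y)^{-2}dy\le C/\kappa .
\end{align*}
Likewise $\int\theta^{1/2}|z-x|^{-1}d\phi\le C\kappa^{-1/2}$, uniformly in $x\in[-2,2]$.

By \eqref{dist} and \eqref{barJ}, $\|G\|\le C/(\kappa\theta)\le C\kappa^{-2}$. The identity $G=(1+G(\bar J-J_0))(z-J_0)^{-1}$ now gives $H^2\le(Ct)^2H_0^2$. Since the square root is operator monotone, $H\le CtH_0$. This proves the third estimate, and also
\[
H(i,i)\le Ct\kappa^{-1/4}\theta^{-3/4},\qquad |g|^2\le Ct^2/\kappa .
\]
Lemma \ref{noise}(1) with $x_l=H^{1/2}E_lg$ gives the second estimate. With $x_l=H^{1/2}E_lH^{1/2}$ and the Hilbert--Schmidt norm, it gives
\[
\E\|K\|_{\rm HS}^2\le t^CmN^{-1}\kappa^{-1/2}\theta^{-3/2}.
\]
Changing $\phi$ by at most $\kappa$ moves $z$ by $O(\kappa\theta)$. This multiplies $H$ by a bounded function of $\bar J$ with bounded inverse. Hence
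\[
\E\sup_z\|K\|^2\le\frac C\kappa\int\E\|K\|^2_{\rm HS}\,d\phi\le\frac{t^Cm}{N\kappa^2}\le\frac{t^C}\beta .
\]

Finally, $z-\bar J-V=H^{-1/2}(\Omega-K)H^{-1/2}$ with $\Omega$ unitary, which gives \eqref{BS}. At $z=\pm2\cosh\kappa$ we have $\Omega=\pm1$, so on $\mathcal G$ the spectrum lies strictly between these two points.
\end{proof}

The second lemma is deterministic, and it produces the exponent $S=\int_0^m\chi$.

\begin{lem}\label{poly}
On the ellipse, $|P_j|\le e^{S+Ct}/\theta$ for all $j\le m$. For every continuous function $F$ on the ellipse,
\[
\sum_{l\le2m-1}\Big|\oint f_lF\,dz\Big|^2\le e^{4S+Ct}\int|F|^2d\phi .
\]
\end{lem}

\begin{proof}
Fix $z$ and let $M=\max_{j\le m}|P_j(z)|$. We first show that
\begin{equation}\label{crude}
M\le e^{S+Ct}/\kappa .
\end{equation}
Let $\rho_\pm(h)$ be the roots of $X^2-(z-a(h))X+b(h)^2$. Since $z\notin[-2,2]$, we can label them so that $|\rho_-|<|\rho_+|$, and they are continuous in $h$. By convexity of $y\mapsto|z-y|$ on $[-2,2]$,
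\[
|\rho_+|+\frac{b^2}{|\rho_+|}=\frac{|z-a-2b|+|z-a+2b|}2\le2\cosh\kappa+|a| .
\]
As $a\le0$, this gives $|\rho_+|\le\rho+C\kappa$.

The monic polynomials $\pi_j=\bar b_1\cdots\bar b_jP_j$ satisfy $\pi_{j+1}=(z-\bar a_{j+1})\pi_j-\bar b_j^2\pi_{j-1}$. Divide $\{2,\dots,m-1\}$ into at most $Ct$ consecutive blocks of length at most $1/\kappa$. In a block starting at $h$, Lemma \ref{profile} and \eqref{frozen} give
\[
\pi_{j+1}-\rho_-(h)\pi_j=\rho_+(h)\big(\pi_j-\rho_-(h)\pi_{j-1}\big)+O(\kappa^2)\big(|\pi_j|+|\pi_{j-1}|\big).
\]
So one step multiplies the norm $|\pi_j-\rho_-(h)\pi_{j-1}|+\kappa|\pi_{j-1}|$ by at most
\[
|\rho_+(h)|+C\kappa\le\rho(j)e^{C\kappa}.
\]
From one block to the next, $\rho_++\rho_-$ and $(\rho_+-\rho_-)^2=(z-a)^2-4b^2$ vary by $O(\kappa^2)$. By continuity, $\rho_-$ varies by $O(\kappa)$. Changing to the norm of the next block therefore costs a factor $C$. It follows that $|\pi_j|\le\kappa^{-1}e^{Ct}\prod_{i<j}\rho(i)$. This gives \eqref{crude}, because $\prod_{i<j}\bar b_i\asymp\prod_{i<j}b(i)$, $\bar b_j\ge c/t$ and $\sum_{i<m}\chi(i)\le S$.

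Now compare with the free recurrence. Choose $\alpha,\alpha'$ so that
\[
P_j^0=\frac{\alpha\zeta^{-j}-\alpha'\zeta^j}{\zeta^{-1}-\zeta}
\]
agrees with $P_j$ for $j=1,2$. Explicitly, $\alpha=\zeta(P_2-\zeta P_1)$ and $\alpha'=\zeta^{-1}(P_2-\zeta^{-1}P_1)$, and both are bounded. By \eqref{barJ}, $\Delta_i=P_{i+1}-zP_i+P_{i-1}$ satisfies $|\Delta_i|\le Ct\kappa^2M$ for $2\le i<m$. Variation of constants gives
\[
P_j-P_j^0=\sum_{i=2}^{j-1}\frac{\zeta^{i-j}-\zeta^{j-i}}{\zeta^{-1}-\zeta}\,\Delta_i .
\]
Choose $\iota\in\{1,-1\}$ with $|\zeta-\iota|\le C\theta$, and write $\nabla P_j=P_j-\iota P_{j-1}$. The last two displays yield
\[
\theta|P_j^0|+|\nabla P_j^0|\le e^{Ct},\qquad \theta|P_j-P_j^0|+|\nabla(P_j-P_j^0)|\le e^{Ct}\kappa M
\]
for $2\le j\le m$. With \eqref{crude} we get $M\le e^{S+Ct}/\theta$, the first assertion. The right side of the second inequality is then at most $e^{S+Ct}\kappa/\theta$.

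Observe that
\begin{align*}
P_j^2-P_{j-1}^2&=(P_j+\iota P_{j-1})\nabla P_j,\\
P_{j-1}(P_j-P_{j-2})&=P_{j-1}(\nabla P_j+\iota\nabla P_{j-1}).
\end{align*}
For $l\ge5$, replace $\bar b$ by $1$ and $P$ by $P^0$ in \eqref{deff}. These identities show that the error is at most $e^{2S+Ct}\kappa/\theta^2$. What remains is
\[
\frac{\alpha^2\zeta^{1-l}-\alpha'^2\zeta^{l-1}}{\zeta^{-1}-\zeta},
\]
multiplied by $1/2$ when $l$ is even. By Bessel's inequality for $\alpha^2F$ and $\alpha'^2F$, these main terms contribute at most $e^{Ct}\int|F|^2d\phi$. By Cauchy--Schwarz, the errors contribute at most
\[
m\,e^{4S+Ct}\kappa^2\int\theta^{-2}d\phi\int|F|^2d\phi\le e^{4S+Ct}\int|F|^2d\phi .
\]
The polynomials $f_1,\dots,f_4$ are bounded on the ellipse, so the lemma follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{upper}]
Take $m=\max(3,\lceil(k+1)/2\rceil)$. By Lemma \ref{profile}, $4S\le I_n(k)+Ct$. The vector $\Psi=L^{-1}Y$ is the image of $\mathbf m_{2m-1}$ under a triangular affine bijection. It suffices to compare $\Psi$ with the standard Gaussian law.

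On $\mathcal G$, insert $G_V=G+GVG+GVG_VVG$ into Cauchy's formula for $Y_l$. The first two terms give the value and the differential at $w=0$, which are $0$ and $w_l$. Hence
\[
Y_l-w_l=\frac1{2\pi i}\oint f_l(z)\,g^TVG_VVg\,dz,\qquad |g^TVG_VVg|\le2T^2 .
\]
Lemmas \ref{poly} and \ref{resolvent} give
\[
\E\big[\mathbf 1_{\mathcal G}|Y-w|^2\big]\le e^{4S+Ct}\int\E T^4\,d\phi\le e^{4S+Ct}\,\frac n{N^2}.
\]
Since $\Psi-\xi=L^{-1}(Y-w)+L^{-1}(w-L\xi)$, Lemma \ref{noise} yields
\[
\E\big[\mathbf 1_{\mathcal G}|\Psi-\xi|^2\big]\le e^{4S+Ct}/\beta .
\]

The differential of $\xi\mapsto\Psi$ at $0$ is the identity. So \eqref{triang} shows that $\Psi_l=A_l\xi_l+B_l$, where $A_l$ and $B_l$ are polynomials in $\xi_1,\dots,\xi_{l-1}$. Put $Z=\sum_l((A_l-1)^2+B_l^2)$. We have $B_l=\Psi_l-\xi_l-(A_l-1)\xi_l$, and both $\mathbb P(\mathcal G^c)$ and $\sum_l\E(A_l-1)^2$ are at most $t^C/\beta$. Therefore
\[
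\E\min(Z,1)\le e^{4S+Ct}/\beta .
\]
From the first index at which the partial sum defining $Z$ exceeds $1/4$, that index included, replace $(A_l,B_l)$ by $(1,0)$. Denote the modified quantities by primes. The pair $(A_l',B_l')$ still depends only on earlier coordinates, and $|A_l'-1|\le1/2$. The $\xi_l$ are independent with mean $0$ and variance $1$, so a triangular change of variables gives
\begin{align*}
\operatorname{KL}(\Psi')&=\operatorname{KL}(\xi)+\E\sum_l\Big(\frac{A_l'^2-1+B_l'^2}2-\log A_l'\Big)\\
&\le\operatorname{KL}(\xi)+C\,\E\min(Z,1).
\end{align*}
Also $\mathbb P(\Psi'\ne\Psi)\le4\E\min(Z,1)$. Pinsker's inequality and Lemma \ref{noise}(3) give the stated bound.

If $I_n(k)\le\log\beta$, then $k\kappa\le C(\log\beta)^{2/3}$ by Lemma \ref{profile}. This proves the last assertion.
\end{proof}

\section{Singularity beyond the cutoff}

\subsection{Decay of the top eigenvector}

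Let $d=m-1$, and let $\bar J_d$ be the upper left $d\times d$ block of $\bar J$. Let $x_1$ be its largest eigenvalue and $\psi$ the corresponding positive unit eigenvector.

\begin{lem}\label{decay}
If $t\ge C$, then $\psi_d\le\kappa^{3/2}e^{-S+Ct}$.
\end{lem}

\begin{proof}
Let $j_*=\lfloor1/\kappa\rfloor$. On the sites $2,\dots,j_*$, the matrix $\bar J$ is within $C\kappa^2$ of the free Jacobi matrix. The test vector $\sin(\pi(j-1)/j_*)$ on these sites gives $x_1\ge2-C\kappa^2$. Put $x_0=\min(x_1,2)-\kappa^2$.

By Lemma \ref{profile}, $a(h)+2b(h)\le2-ch/n$. So there is an integer $j_0\asymp1/\kappa$ such that $a(h)+2b(h)\le x_0$ for $h\ge j_0$. For such $h$, let $\tilde\rho(h)$ be the larger root of $X^2-(x_0-a(h))X+b(h)^2$. It is increasing, and $\tilde\rho\ge\rho e^{-C\kappa}\ge1/2$.

The ratios $y_j=\bar b_{j-1}\psi_{j-1}/\psi_j$ satisfy $y_j=x_1-\bar a_j-\bar b_j^2/y_{j+1}$, with $y_{d+1}=\infty$. By \eqref{frozen}, whenever $y_{j+1}\ge1/2$,
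\[
y_j\ge x_0-a(j)-\frac{b(j)^2}{y_{j+1}}+\frac{\kappa^2}2 .
\]
Downward induction gives $y_j\ge\tilde\rho(j)$ for $j_0\le j\le d$, and hence
\begin{equation}\label{ratio1}
\psi_{j-1}/\psi_j\ge e^{\chi(j-1)-C\kappa}.
\end{equation}
If $d\le n/2$, then $b(j)^2/b(j+1)\le b(j)+C/n$ for $j<d$. Since $x_0-a(j)\ge2b(j)$, a second downward induction gives
\begin{equation}\label{ratio2}
y_j\ge b(j)\,\frac{d-j+2}{d-j+1},\qquad j_0\le j\le d .
\end{equation}

As $t$ is large, $d>2j_0+j_*$. As $|\psi|=1$, some $j_1\in[j_0,2j_0]$ has $\psi_{j_1}\le C\sqrt\kappa$. Multiply \eqref{ratio1} over $j_1<j\le d$. Lemma \ref{profile} gives $\int_0^{2j_0}\chi+\int_{d-1}^m\chi\le Ct$, so
\[
\psi_d\le\sqrt\kappa\,e^{-S+Ct}.
\]
If $d>n/2$, this suffices, since $1/\kappa\le Ct$. Otherwise use \eqref{ratio2} in place of \eqref{ratio1} for the last $j_*$ ratios. Their product is at least $cj_*$, and the omitted part of the exponent is at most $j_*\chi(d)\le C\sqrt t$.
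\end{proof}

\subsection{The paraboloid}

\begin{proof}[\bf Proof of Theorem \ref{lower}]
Projections preserve log-concavity and do not increase total variation. So we may take $k$ to be the smallest integer satisfying the hypothesis. Let $d=\lfloor k/2\rfloor$ and $m=d+1\le n$. By Lemma \ref{profile}, eventually $t\asymp(\log\beta)^{2/3}$, with constants independent of $C_0$, and
\begin{equation}\label{scales}
e^{2S}\beta^{-1/2}\ge e^{cC_0t},\qquad e^S=\beta^{1/4+o(1)},\qquad e^t=\beta^{o(1)} .
\end{equation}
Consider the following affine functions of $\mathbf m_k$:
\[
U=\big(\langle\mu_n,P_dP_j\rangle\big)_{0\le j<d},\qquad W=\langle\mu_n,P_d^2\rangle-1 .
\]
We show that $(U,W)$ lies near the paraboloid $W=|U|^2$, while $\psi^TU$ is spread out.

Put $\delta=e^S\sqrt{\kappa/\beta}$. For $j\le d$, let $r_j=P_j(\bar J+V)e_1-e_{j+1}$. On $\mathcal G$,
\[
r_j=\frac1{2\pi i}\oint P_j(z)\,G_VVg\,dz .
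\]
The part $r_j^{\rm lin}$ linear in $V$ is given by the same integral with $G$ in place of $G_V$. For a real unit vector $x$, Lemma \ref{poly}, \eqref{BS}, Cauchy--Schwarz and the third estimate of Lemma \ref{resolvent} give
\[
|x^Tr_j|\le e^{S+Ct}\int|H^{1/2}x|\,T\,d\phi\le e^{S+Ct}\Big(\kappa^{-1/2}\int\theta^{-1/2}T^2d\phi\Big)^{1/2}.
\]
The same bound holds for $r_j-r_j^{\rm lin}$ with an extra factor $\sup_z\|K\|$. By Lemma \ref{resolvent}, the expression in parentheses has mean at most $t^C\kappa/\beta$. Since $t\to\infty$, Markov's inequality shows that, with probability tending to one,
\begin{equation}\label{rbounds}
\max_{j\le d}|r_j|\le e^{Ct}\delta,\qquad |r_d-r_d^{\rm lin}|\le e^{Ct}\beta^{-1/2}\delta .
\end{equation}

The vector $r_j$ is supported on the first $j+1$ coordinates. Let $R$ be the $d\times d$ matrix with columns $r_0,\dots,r_{d-1}$, and let $r$ consist of the first $d$ coordinates of $r_d$. Coordinate $d+1$ of $P_d(\bar J+V)e_1$ equals $\prod_{j\le d}b_j/\bar b_j$. Thus we have the exact identities
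\[
U=(1+R)^Tr,\qquad W=|r|^2+\prod_{j\le d}\frac{b_j^2}{\bar b_j^2}-1 .
\]
By \eqref{scales} and \eqref{rbounds}, $\|R\|\le\sqrt d\,e^{Ct}\delta\le\beta^{-1/4+o(1)}$. By Lemma \ref{noise}(3), with probability tending to one the product is within $t^C\kappa\beta^{-1/2}=t^C\delta^2e^{-2S}\beta^{1/2}$ of $1$. Hence, with probability tending to one,
\begin{equation}\label{near}
|U-r|\le\beta^{-1/4+o(1)}\delta,\qquad \big|W-|U|^2\big|\le\big(t^Ce^{-cC_0t}+\beta^{-1/4+o(1)}\big)\delta^2 .
\end{equation}

We now compute the linear part of $\psi^Tr$. We have $r=P_d(\bar J_d+V_d)e_1$, where $V_d$ is the $d\times d$ block of $V$. Since $\psi$ is an eigenvector and $P_d(x_1)=0$, this linear part is $\psi^TV_dF(\bar J_d)e_1$, where $F(x)=P_d(x)/(x-x_1)$. The polynomial $F$ vanishes at all other eigenvalues of $\bar J_d$, so $F(\bar J_d)e_1$ is a multiple of $\psi$. Its last coordinate is $1/\bar b_d$, by the leading coefficient of $F$. Extending $\psi$ by zero, we obtain
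\[
\psi^Tr_d^{\rm lin}=\frac{\psi^TV\psi}{\bar b_d\psi_d}=\frac{v^Tw}{\bar b_d\psi_d},\qquad v_{2j-1}=\psi_j^2,\quad v_{2j}=2\psi_j\psi_{j+1}.
\]
Here $|v|\ge d^{-1/2}$ and $\sum_l|v_l|\le3$. Lemma \ref{noise} gives
\[
|L^Tv|\ge t^{-C}\kappa^2\beta^{-1/2},\qquad \|v^T(w-L\xi)\|_2\le t^C/N=o(|L^Tv|).
\]
Set $\Sigma=|L^Tv|/(\bar b_d\psi_d)$. By Lemma \ref{decay}, $\Sigma\ge e^{-Ct}\delta$. Since $\operatorname{KL}(\xi)\to0$, the variable $v^TL\xi/|L^Tv|$ converges weakly to $\mathcal N(0,1)$. Choose $C_0$ large in terms of $\varepsilon$. Then \eqref{rbounds} and \eqref{near} imply
\[
\frac{\psi^TU}\Sigma\to\mathcal N(0,1)\ \text{ weakly},\qquad \frac{W-|U|^2}{\Sigma^2}\to0\ \text{ in probability}.
\]
Lemma \ref{convex} below, applied to $(U/\Sigma,W/\Sigma^2)$, completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{explicit}]
Differentiating $D_h(\lambda_+(h))=0$ at $h=0$, with the help of \eqref{Dh}, gives $\lambda_+'(0)=-\lambda_+(1-\lambda_+)/(p\ell)$. Thus $a'(0)+2b'(0)=-\omega_n/n$, and $\omega_n\asymp1$ by Lemma \ref{profile}. By \eqref{ab}, $a''$ and $b''$ are $O(n^{-2})$ on $[0,n/2]$. Hence $\chi(h)\sim\sqrt{\omega_nh/n}$ for $h=o(n)$, and
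\[
I_n(k)^2\sim\frac{8\omega_nk^3}{9n}\qquad\text{for }k=o(n).
\]
Since $k_*=o(n)$ and $I_n$ is increasing, (1) follows from the two theorems.

Part (2) follows from them as well, because $I_n(2n)\asymp n$ and $I_n(2n)-I_n(2n-1)\le Cn^{2/3}$. The formula for $I_n(2n)$ comes from \eqref{defI}, as $D_n(x)=(x-\lambda_*)^2$.

If $n/p_1\to0$, then \eqref{ab} gives $\omega_n\to1$, $a\to0$ and $b(ns)^2\to1-s$. By dominated convergence, $I_n(2n)/(4n)\to\int_0^1\operatorname{artanh}\sqrt s\,ds=1$.
\end{proof}

\begin{lem}\label{convex}
Let $(U_n,W_n)$ be random vectors in $\R^{d_n}\times\R$, and let $\psi_n$ be deterministic unit vectors. Suppose that $\psi_n^TU_n\to\mathcal N(0,1)$ weakly and $W_n-|U_n|^2\to0$ in probability. Then $\TV((U_n,W_n),Q_n)\to1$ for every sequence of log-concave laws $Q_n$.
\end{lem}

\begin{proof}
Suppose not. Along a subsequence, the minimum of the two laws has mass at least $4\alpha>0$. Let $\Pi(u,w)=w-|u|^2$, and choose positive $\epsilon_n\to0$ with $\mathbb P(|\Pi(U_n,W_n)|>\epsilon_n)\to0$. The restriction of the minimum measure to $\{|\Pi|\le\epsilon_n\}$ eventually has mass at least $3\alpha$. Let $y_n$ be a median of $\psi_n^Tu$ under this restriction.

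Choose $\eta>0$ such that, for large $n$, the law of $\psi_n^TU_n$ gives mass at most $\alpha/2$ to every interval of length $2\eta$. Then each of the two sets
\[
\{|\Pi|\le\epsilon_n,\ \psi_n^Tu\ge y_n+\eta\},\qquad \{|\Pi|\le\epsilon_n,\ \psi_n^Tu\le y_n-\eta\}
\]
has $Q_n$-mass at least $\alpha$. At the midpoint of points $(u,w)$ and $(u',w')$ from these two sets,
\[
\Pi\ge\tfrac14|u-u'|^2-\epsilon_n\ge\eta^2-\epsilon_n .
\]
Put $F_n(y)=Q_n(\Pi\ge y)$. Log-concavity of $Q_n$ gives $F_n(\eta^2-\epsilon_n)\ge\alpha$.

On the other hand, $F_n$ is log-concave because $\Pi$ is concave, and
\[
F_n(2\epsilon_n)\le F_n(-\epsilon_n)-3\alpha\le(1-3\alpha)F_n(-\epsilon_n).
\]
Therefore $F_n(\eta^2-\epsilon_n)\le(1-3\alpha)^{\eta^2/(3\epsilon_n)}\to0$, a contradiction.
\end{proof}

\end{document}
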